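\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Proposition}[theorem]{Proposition}
\newtheorem{Assumption}[theorem]{Assumption}

\begin{document}

\title{Constraint Guided Gradient Descent: Convergence from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Constraint Guided Gradient Descent (\texttt{CGGD}) trains a neural network under hard inequality constraints by combining the loss gradient with a larger correction towards the feasible region. The main theorem of Van Baelen and Karsmakers states that, for suitable step sizes, the iterates converge to a point in the closure of that region. In this work, the theorem is derived from one triangle inequality and a geometric series. The step sizes are positive and explicit, and feasible and infeasible iterates are treated by the same estimate. The proof gives a linear rate, applies to every non-empty feasible region, and needs no assumption on the loss beyond the existence of its gradient.
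\end{abstract}

\section{Introduction}

Prior knowledge about a learning task often takes the form of inequalities that the predictions must obey. Van Baelen and Karsmakers \cite{CGGD} introduced \texttt{CGGD} to enforce such inequalities during training. Their guarantee \cite[Theorem 2]{CGGD} is that some sequence of step sizes makes the weights converge to a point in the closure of the feasible region. This work gives a short and self-contained proof of that guarantee.

Two lines of earlier work are relevant. The first is the analysis of \texttt{CGGD} itself. The proof in \cite{CGGD} uses a Lipschitz bound on the gradient to compare the lengths of consecutive updates (Lemma 3 there). It then shows that an update that does not overshoot the feasible region reduces the distance to it (Lemma 5 there). Finally, it discusses separately the trajectories that stay inside the region, stay outside it, or leave it again. The estimate used below is that of their Lemma 5, extended to updates that overshoot or start at a feasible point. The method is developed further in a journal article \cite{CGGDJournal}, which was not available for comparison.

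The second line concerns subgradient methods. Normalised steps that decay geometrically, together with an induction that keeps the distance to the solution set below a geometric sequence, are due to Shor \cite{Shor} and Goffin \cite{Goffin}. Both ideas are borrowed here. Polyak \cite{PolyakNoise} showed that this method tolerates bounded errors in the subgradient; see also the account in \cite[Section 2]{Johnstone}. In \texttt{CGGD}, the loss gradient can be regarded as such an error in the minimisation of the distance to the feasible region. Davis et al.\ \cite[Theorem 5.1]{Davis} extend Goffin's argument to sharp weakly convex functions by means of a quadratic recursion, and a recent variant is given in \cite{Kim}. The distance to an arbitrary set need not be weakly convex, but it can be estimated directly, so none of these results is invoked.

The contributions of this work are: (a) a proof of the convergence theorem in which one inequality bounds both the length of an update and the distance to the feasible region, so that the comparison of consecutive updates and all case distinctions disappear, and (b) as a by-product, an explicit rate and the removal of both hypotheses that \cite{CGGD} places on the loss.

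\section{Constraint Guided Gradient Descent}
\label{sec:CGGD}

Let $w\in\mathbb{R}^n$ collect the weights of a network, and let $L:\mathbb{R}^n\to\mathbb{R}$ be a differentiable loss function. The weights for which the constraints $\{C_i\}_{i=1}^N$ hold on the training set form the \textbf{feasible region} $FR$. This can be any non-empty subset of $\mathbb{R}^n$; non-emptiness is implicit in \cite{CGGD}, where shortest paths from $FR$ are used. Its closure is denoted by $\overline{FR}$. For a fixed $\varepsilon>0$ and the Euclidean norm $\|\cdot\|$, put
\[
d(w):=\inf_{z\in FR}\|w-z\|, \qquad m(w):=\max\{\varepsilon,\|\nabla L(w)\|\}.
\]
The \texttt{CGGD} update with step size $\eta_j$ is
\begin{equation}\label{eq:update}
w^{(j+1)}:=w^{(j)}-\eta_j\Big(\nabla L(w^{(j)})+\tfrac32\, m(w^{(j)})\,u(w^{(j)})\Big),
\end{equation}
where $u(w)$, written $\overrightarrow{dir}(C)$ in \cite{CGGD}, is the direction of a shortest path from $FR$ to $w$.

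More precisely, for $w\notin\overline{FR}$ one has $u(w)=(w-p)/\|w-p\|$, where $p$ is a point of $\overline{FR}$ nearest to $w$ and ties are broken arbitrarily. On $FR$ no constraint is violated and $u(w)=0$. On $\overline{FR}\setminus FR$ the distance is zero and determines no direction, so any vector of norm at most $1$ is allowed. Consequently,
\begin{equation}\label{eq:direction}
\|u(w)\|\le 1 \quad\text{and}\quad w-d(w)\,u(w)\in\overline{FR} \qquad\text{for all } w\in\mathbb{R}^n.
\end{equation}

The main result follows. It contains \cite[Theorem 2]{CGGD}, which asserts the existence of step sizes giving convergence to a point of $\overline{FR}$ under two additional hypotheses: that $\nabla L$ is Lipschitz continuous, and that unconstrained gradient descent on $L$ converges.

\begin{theorem}\label{thm:main}
Let $L$ be differentiable, let $FR$ be non-empty and let $w^{(0)}\in\mathbb{R}^n$. Choose any $r_0>0$ with $r_0\ge d(w^{(0)})$, and set
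\[
r_j:=\Big(\frac56\Big)^{j} r_0, \qquad \eta_j:=\frac{r_j}{3\,m(w^{(j)})}>0 .
\]
Then the iterates of \eqref{eq:update} converge to a point $w^*\in\overline{FR}$. Moreover, $d(w^{(j)})\le r_j$ and $\|w^{(j)}-w^*\|\le 5r_j$ for all $j\ge0$.
\end{theorem}

The proof (Appendix \ref{app:main}) rests on the fact that the constraint term moves the iterate by at most $r_j/2$ and the loss term moves it by at most $r_j/3$. As a result, (i) the length of the update and (ii) the new distance to $FR$ are both at most $r_j/2+r_j/3=r_{j+1}$. As in \cite{CGGD}, the step size depends on the norm of the current gradient. Apart from this, only an upper bound on the initial distance is needed to compute it.

An example shows that making the steps small is not enough. Let $FR=(-\infty,0]$, $L(w)=\frac12(w-2)^2$, $\varepsilon\le1$ and $w^{(0)}=r_0=1$, and replace the ratio $5/6$ by some $q\in(0,5/6]$. On $(0,1]$ one has $\nabla L=-m$ and $u=1$, so that $w^{(j+1)}=w^{(j)}-q^j/6$ and
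\[
w^{(j)}=1-\frac{1-q^j}{6(1-q)}\in(0,1].
\]
For $q<5/6$ the iterates converge to an infeasible point. For $q=5/6$ they equal $r_j$, so the bound $d(w^{(j)})\le r_j$ is attained.

Like the original statement, Theorem \ref{thm:main} concerns feasibility and does not claim that the limit minimises $L$. The proof in \cite{CGGD} does, however, leave gradient descent unchanged when the constraints never intervene. This feature can be kept by using the current distance in place of $r_j$ outside the feasible region, in the manner of Polyak's step size \cite{PolyakStep}. The following form of \cite[Assumption 1]{CGGD} is used for this purpose only.

\begin{Assumption}\label{ass:GD}
There are step sizes $\alpha_j>0$ for which unconstrained gradient descent on $L$, started at $w^{(0)}$, converges to a local solution.
\end{Assumption}

\begin{Proposition}\label{prop:GD}
Let Assumption \ref{ass:GD} hold and let $u=0$ on $\overline{FR}$, which is automatic if $FR$ is closed. Take $\eta_j=\alpha_j$ if $w^{(j)}\in\overline{FR}$, and $\eta_j=d(w^{(j)})/(3m(w^{(j)}))$ otherwise. Then the iterates of \eqref{eq:update} converge to a local solution in $\overline{FR}$ or to a point on the boundary of $FR$.
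\end{Proposition}

This variant follows from the same inequality (Appendix \ref{app:GD}) and is not needed for Theorem \ref{thm:main}.

\section{Conclusion}

The convergence theorem for \texttt{CGGD} comes down to $\frac12+\frac13<1$. The distance to the feasible region may rise and fall, but a geometric upper bound on it is preserved by every update, and the same bound controls the length of the updates. No regularity of the gradient or of the constraints is involved. The argument also explains the condition on the rescale factor. If $\frac32$ in \eqref{eq:update} is replaced by $\rho>0$, the step size $r_j/(2\rho\, m(w^{(j)}))$ gives the ratio $\frac12+\frac1{2\rho}$, which is below $1$ exactly when $\rho>1$.

\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

The only lemma describes one update from an arbitrary point, feasible or not.

\begin{Lemma}\label{lem:step}
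Let $r\ge d(w)$, and let $w^+$ be obtained from $w$ by \eqref{eq:update} with step size $r/(3m(w))$. Then $\|w^+-w\|\le\frac56 r$ and $d(w^+)\le\frac56 r$.
\end{Lemma}

\begin{proof}
The update reads $w^+=w-\frac r2u-\frac r3 g$, where $u=u(w)$ and $g=\nabla L(w)/m(w)$ have norm at most $1$. Hence, for every $t\in[0,r]$,
\[
\big\|w^+-(w-tu)\big\|=\Big\|\Big(t-\frac r2\Big)u-\frac r3\,g\Big\|\le\frac r2+\frac r3=\frac56\,r .
\]
Taking $t=0$ gives the first claim. Taking $t=d(w)$ gives the second, because $w-d(w)u\in\overline{FR}$ by \eqref{eq:direction}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $d(w^{(0)})\le r_0$, induction with Lemma \ref{lem:step} gives
\[
d(w^{(j)})\le r_j \quad\text{and}\quad \|w^{(j+1)}-w^{(j)}\|\le r_{j+1} \qquad\text{for all } j\ge 0.
\]
As $\sum_{k>j}r_k=5r_j\to0$, the iterates form a Cauchy sequence, and its limit $w^*$ satisfies $\|w^{(j)}-w^*\|\le5r_j$. By continuity of the distance, $d(w^*)=\lim_j d(w^{(j)})=0$, that is, $w^*\in\overline{FR}$.
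\end{proof}

\section{Proof of Proposition \ref{prop:GD}}
\label{app:GD}

\begin{proof}
Write $d_j:=d(w^{(j)})$. If $d_j=0$ for all $j$, the iterates are those of gradient descent with step sizes $\alpha_j$. By Assumption \ref{ass:GD} they converge to a local solution, which lies in the closed set $\overline{FR}$.

Otherwise, $d_k>0$ for some $k$. Whenever $d_j>0$, Lemma \ref{lem:step} with $r=d_j$ gives $\|w^{(j+1)}-w^{(j)}\|\le\frac56d_j$ and $d_{j+1}\le\frac56d_j$, and the first of these bounds implies $d_{j+1}\ge\frac16 d_j>0$. Thus $0<d_j\le(5/6)^{j-k}d_k$ for all $j\ge k$, and the lengths of the updates are summable. The iterates therefore converge to a point of $\overline{FR}$. This point is a limit of points outside $FR$, so it lies on the boundary of $FR$.
\end{proof}

\end{document}
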